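# On the Absolute Integrality Gap of Column Generation Formulations for the RWA Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study by how many connections the linear programming bound of the routing configuration formulations can exceed the optimal value of the Routing and Wavelength Assignment (RWA) problem. With $m$ arcs and $k$ source-destination pairs, this gap is at most $mk^{3/4}$, whatever the traffic and the number $W$ of wavelengths. For large $k$, $W\ge k$ and $m$ at least a large constant times $\sqrt k$, we construct directed instances with gap $\Omega(mk^{3/4}/\sqrt{\log k})$. On these instances, all the cuts of the MAX_IRC formulation that are derived from at most $ck/\log^2k$ demand constraints, for some constant $c>0$, together remove at most half of the gap. The order of the worst gap is also determined, up to logarithmic factors, for every $W$ above a constant and for bidirected networks with asymmetrical or symmetrical traffic.

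**Key Words:** WDM network; RWA problem; column generation; integrality gap; discrepancy.

**Résumé**

Nous étudions l'écart absolu entre la borne de génération de colonnes et la valeur optimale du problème RWA. Avec $m$ arcs et $k$ paires source-destination, il ne dépasse jamais $mk^{3/4}$. Cet ordre est atteint, à un facteur logarithmique près, lorsque $k$ et $m/\sqrt k$ sont assez grands et que l'on dispose d'au moins $k$ longueurs d'onde.

## 1 Introduction

In the max-RWA problem, one seeks to accept as many connections as possible in a WDM optical network with a given number of wavelengths. Formulations with one column for each way of using a wavelength were given by Ramaswami and Sivarajan [1] and by Lee, Lee and Park [2]. Jaumard, Meyer and Thiongane [3] ranked their linear programming (LP) bounds and added the MAX_IRC formulation, which attains the best of them. Its bound was exact on every test instance that they solved. They also gave an example with a gap of $1/2$, and they singled out instances with a gap as the main remaining difficulty. We ask how large the gap can be, and whether stronger columns or cuts can remove it.

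Randomized rounding of such LPs has been used to obtain multiplicative guarantees: see, e.g., Caragiannis and Kaklamanis [4]. For the absolute gap, the Shapley–Folkman argument of Aubin and Ekeland [5] gives the estimate $O(mk)$, where $m$ is the number of arcs and $k$ the number of source-destination pairs. Kerdreux, Colin and d'Aspremont [6] combine that argument with random sampling. In the other direction, disjoint copies of the example in [3] give a gap linear in $m$. For bin packing, the analogous gap is at most logarithmic (Hoberg and Rothvoss [7]) and was recently shown to be unbounded [8]. We know of no matching estimates for max-RWA.

We show that the gap is at most

$$m\cdot\min\{W,\ k^{1/4}W^{1/2},\ k^{3/4}\},$$

and that this is tight up to logarithmic factors once $k$, $W$ and $m/\sqrt k$ exceed a constant. In terms of the size of the network alone, the worst gap is therefore $m^{5/2-o(1)}$. The lower bound comes from a network in which every nearly full wavelength carries, up to a few connections, a line of a finite affine plane. On the same instances, columns that span up to half of the wavelengths leave the bound unchanged. When $W\ge k$, half of the gap also survives all the cuts of MAX_IRC derived from $k/\mathrm{polylog}(k)$ demand constraints at a time.

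Section 2 fixes the notation, and Section 3 proves the upper bound. The traffic and the network used for the lower bound are prepared in Sections 4 and 5, and combined in Section 6. The two strengthenings of MAX_IRC are examined in Section 7. Section 8 lists what remains open.

## 2 Statement of the problem

The network is a directed multigraph $G=(V,E)$ with $m=|E|$ arcs and $W$ wavelengths. For each pair $(v_s,v_d)$ of a set $\mathcal{SD}$ of size $k$, there are $T_{sd}\ge1$ requested connections. An accepted connection receives a path and a wavelength, and paths with the same wavelength must be arc-disjoint. We consider three models, all of which occur in [3].

- **(D)** The multigraph $G$ is arbitrary.
- **(B)** The multigraph is bidirected: its arcs come in pairs of opposite arcs.
- **(S)** The multigraph is bidirected and the traffic is symmetrical: a path also occupies the opposites of its arcs. Each pair of nodes is listed in at most one order.

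A *configuration* is a vector $a\in\mathbb N^{\mathcal{SD}}$ such that one wavelength can carry $a_{sd}$ connections for all pairs simultaneously. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $x_+=\max\{x,0\}$, and logarithms are in base 2. The optimal value of max-RWA is

$$z^*=\max\{\|a^1+\dots+a^W\| : a^1,\dots,a^W \text{ configurations},\ a^1+\dots+a^W\le T\}.$$

For a family $(a^C)_{C\in\mathcal C}$ of configurations, consider the LP

$$\max\quad \sum_{(v_s,v_d)\in\mathcal{SD}} y_{sd}$$

subject to:

$$\sum_{C\in\mathcal C}w_C\le W \tag{1}$$

$$y_{sd}\le\sum_{C\in\mathcal C}a^C_{sd}w_C\qquad (v_s,v_d)\in\mathcal{SD} \tag{2}$$

$$y\le T,\qquad w\ge0. \tag{3}$$

We call (2) the demand constraints. In MAX_IRC, the family consists of the maximal configurations among those that satisfy the cardinality constraints $a\le T$. In MAX_IRC_RL, it consists of all maximal configurations. In each model,

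$$z^*\le z^{\rm LP}_{\rm MAX\_IRC}\le z^{\rm LP}_{\rm MAX\_IRC\_RL}.$$

For asymmetrical traffic, the first LP value is also that of the IRC formulation, and the second is that of IRC_RL and MAX_IS [3, Proposition 6]. We bound the gap from above for the second value and from below for the first, so the estimates cover all five formulations. We write

$$\omega=\min\{k,W\},\qquad \Phi(k,x)=\min\{x,\ k^{1/4}\sqrt x\,\}.$$

## 3 An upper bound on the gap

The rounding below is standard (see [6]). The improvement over $O(mk)$ comes from grouping the pairs by their end nodes.

**Proposition 1** *In each of the three models,*

$$z^{\rm LP}_{\rm MAX\_IRC\_RL}-z^*\le m\,\Phi(k,\omega)\le mk^{3/4}.$$

**Proof.** Let $w$ be optimal and let $x=\sum_C w_Ca^C$, so that the LP value is $\sum_{sd}\min\{T_{sd},x_{sd}\}$. We may assume equality in (1). By Carathéodory's theorem, we may also assume that at most $k+1$ variables $w_C$ are positive. The integer $\rho=\sum_C(w_C-\lfloor w_C\rfloor)$ is then at most $\omega$. If $\rho=0$, there is no gap.

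Otherwise, give $\lfloor w_C\rfloor$ wavelengths to each $C$. For each of the other $\rho$ wavelengths, draw $C$ independently with probability $(w_C-\lfloor w_C\rfloor)/\rho$. The sum $X$ of the $W$ configurations has mean $x$. After discarding surplus paths, we accept $\sum_{sd}\min\{T_{sd},X_{sd}\}$ connections. The gap is therefore at most

$$\mathbb E\|(x-X)_+\|=\tfrac12\,\mathbb E\|X-x\|.$$

Call a node heavy if it is the source of more than $\sqrt k$ pairs. There are fewer than $\sqrt k$ heavy nodes. Group the pairs with a heavy source by destination, and the other pairs by source. Each group $g$ has at most $\sqrt k$ pairs.

Let $m_g$ be the in-degree of the common destination or the out-degree of the common source, respectively. Then $\sum_g m_g\le2m$. Every configuration satisfies $\sum_{sd\in g}a_{sd}\le m_g$, hence $\sum_{sd\in g}a_{sd}^2\le m_g^2$. It follows that $\sum_{sd\in g}\operatorname{Var}X_{sd}\le\rho m_g^2$, and the Cauchy–Schwarz inequality gives

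$$\sum_{sd\in g}\mathbb E|X_{sd}-x_{sd}|\le k^{1/4}\sqrt\rho\;m_g .$$

Summing over the groups bounds the gap by $mk^{1/4}\sqrt\omega$. The gap is also at most $mW$, because each path uses an arc. The smaller of these two numbers is $m\Phi(k,\omega)$. □

## 4 Traffic made of lines

Let $p$ be a prime and let $A\subseteq\mathbb F_p$ be a set of $t\ge1$ slopes. Let $\mathcal L$ be the set of the $tp$ lines

$$\{(x,\alpha x+\beta):x\in\mathbb F_p\},\qquad \alpha\in A,\ \beta\in\mathbb F_p .$$

Denote by $\chi_\ell\in\mathbb R^{p^2}$ the incidence vector of the line $\ell$, and by $\Lambda$ the lattice generated by these vectors. We need a fractional combination of lines that is far from $\Lambda$ in $\ell_1$ distance. We use the volume argument behind the determinant bound of Lovász, Spencer and Vesztergombi [9], averaged over the translations of the plane.

**Lemma 1** *Let $p\ge288$ and let $F\ge72$ be an integer. There are weights $w_\ell\ge1$, $\ell\in\mathcal L$, which are multiples of $1/F$ and whose sum is an integer at most $2tp$, such that*

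$$\operatorname{dist}\Big(\sum_\ell w_\ell\chi_\ell,\ \Lambda\Big)\ge \frac{p^2\sqrt t}{288}.$$

**Proof.** The all-ones vector $\mathbf 1$ and $p-1$ lines of each slope generate $\Lambda$. These are $q=t(p-1)+1$ vectors. Their Gram determinant is unchanged if we subtract $\mathbf 1/p$ from each line. The resulting vectors are orthogonal to $\mathbf 1$, and their inner products are $|\ell\cap\ell'|-1$. Different slopes are thus orthogonal. Each slope contributes a block of order $p-1$ with diagonal entries $p-1$ and other entries $-1$, whose determinant is $p^{p-2}$. Hence the Gram determinant is

$$p^{2+t(p-2)}=p^{q-t+1},$$

and the $q$ vectors form a basis of $\Lambda$.

There are at most $(ep^2/q)^q$ sets of $q$ coordinates. By the Cauchy–Binet formula, there is such a set $B$ on which the restriction of $\Lambda$ is a full-rank lattice whose determinant $D$ satisfies

$$D^{2/q}\ge\frac{q}{ep}\,p^{-(t-1)/q}\ge\frac t{4e}.$$

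Here we used $q\ge tp/2$ and $p^{(t-1)/q}\le p^{1/(p-1)}\le2$. Translations of $\mathbb F_p^2$ preserve $\Lambda$, so the restriction to each translate $B+v$ also has determinant $D$.

Draw the $w_\ell$ independently and uniformly from $[1,2]$, and put $u=\sum_\ell w_\ell\chi_\ell$. The map $w\mapsto u$ induces a surjective homomorphism from the torus $(\mathbb R/\mathbb Z)^{\mathcal L}$ to the torus $\operatorname{span}(\Lambda)/\Lambda$. Thus $u$ is uniform modulo $\Lambda$, and its restriction to $B+v$ is uniform modulo the restricted lattice. The probability that this restriction lies within distance $\varrho$ of that lattice is at most

$$\frac{(2\varrho)^q}{q!\,D}\le\frac{(2e\varrho/q)^q}{D}.$$

For $\varrho=qD^{1/q}/(4e)$ this is at most $1/2$. The expected distance on $B+v$ is therefore at least

$$\frac{qD^{1/q}}{8e}\ge\frac{q\sqrt t}{16e^{3/2}}\ge\frac{q\sqrt t}{72}.$$

Each point belongs to $B+v$ for exactly $q$ of the $p^2$ vectors $v$. The sum of the $p^2$ restricted distances is thus at most $q\operatorname{dist}(u,\Lambda)$, so that $\mathbb E\operatorname{dist}(u,\Lambda)\ge p^2\sqrt t/72$.

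Now round each weight independently to an adjacent multiple of $1/F$, preserving its mean. Each coordinate of $u$ changes by a sum of $t$ independent centered terms of variance at most $1/(4F^2)$. The expected norm of the change is at most $p^2\sqrt t/(2F)\le p^2\sqrt t/144$. Some outcome therefore has distance at least $p^2\sqrt t/144$.

Finally, increase one weight by less than 1 to make the sum an integer, which is at most $2tp$. This moves $u$ by less than $p\le p^2\sqrt t/288$. □

## 5 A network whose large configurations are lines

Fix a prime $p$ and integers $t,R,F$, where $t$ and $R$ are powers of two, such that

$$p\ge288,\qquad 1\le t\le p-1,\qquad R\ge\log p,\qquad F\ge72. \tag{4}$$

Let $\zeta$ generate $\mathbb F_p^*$, and take $A=\{\zeta^j:0\le j<t\}$. The network is built in three steps.

### 5.1 The switching graph

We first define an acyclic graph $H$. Each of its arcs has a label $\xi=0$ or $\xi=1$, where $\xi$ is a binary variable. A *bank* is a set of $p$ nodes indexed by $\mathbb F_p$. To join a bank to another by a permutation $\pi$ is to add an arc from node $x$ of the first to node $\pi(x)$ of the second, for every $x$.

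*The core.* Put $\tau=\log t$ and $b=\lceil\log p\rceil$, and take banks $K_0,\dots,K_{\tau+b}$. Define

$$\pi_i(x)=\zeta^{2^{i-1}}x\quad(1\le i\le\tau),\qquad \pi_{\tau+i}(x)=x+2^{i-1}\quad(1\le i\le b).$$

For each $i$, take a new variable $\xi$. Join $K_{i-1}$ to $K_i$ by the identity with label $\xi=0$, and by $\pi_i$ with label $\xi=1$.

*The input tree.* Take a complete binary tree of banks with root $K_0$ and leaves $I_1,\dots,I_R$, and one more node $d_0$. Each internal bank has a new variable $\xi$ and two children, numbered $\varepsilon=0,1$. Child $\varepsilon$ is joined to its parent by the identity with label $\xi=\varepsilon$. Each node of that child also has an arc to $d_0$ with label $\xi=1-\varepsilon$.

*The output tree.* This is a copy of the input tree with new variables and reversed arcs. Its root is $K_{\tau+b}$, its leaves are $O_1,\dots,O_R$, and a node $s_0$ takes the place of $d_0$.

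The *main pairs* go from a node of some $I_i$ to a node of some $O_j$. They form $R^2$ *blocks* $(i,j)$, each identified with $\mathbb F_p^2$. The *data pairs* are the main pairs, the pairs from a node of some $I_i$ to $d_0$, and the pairs from $s_0$ to a node of some $O_j$.

Given an assignment $\theta$ of the variables, call an arc enabled if its label is true. Each bank node outside the $O_j$ has exactly one enabled outgoing arc. Each bank node outside the $I_i$ has exactly one enabled incoming arc. The enabled arcs therefore connect:

- one bank $I_i$ to one bank $O_j$ by a map $x\mapsto\alpha x+\beta$, that is, by a line $\ell\in\mathcal L$;
- the nodes of the other banks $I_{i'}$ to $d_0$;
- the node $s_0$ to the nodes of the other banks $O_{j'}$.

Each of these pairs has exactly one enabled path, and no other data pair has any. Every triple $(i,j,\ell)$ arises from some $\theta$.

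By (4), $H$ has $2p(\tau+b)+8p(R-1)\le12pR$ arcs, and its paths have at most $4R$ arcs. The two labels of each variable occur equally often.

### 5.2 The control connections

We now enforce the labels by means of two more pairs, $(s_1,d_1)$ and $(s_2,d_2)$. The gadget adapts the two-commodity reduction of Even, Itai and Shamir [10]. Copies of a variable are kept consistent by an expander, as in Papadimitriou and Yannakakis [11].

We use the following standard fact (see, e.g., [11, 12]). There is a constant $\Delta$ such that every finite set of at least two vertices carries a loopless multigraph of maximum degree at most $\Delta$, in which every set $X$ of at most half of the vertices is left by at least $|X|$ edges.

Replace each arc of $H$ by $F$ parallel copies. For each variable $\xi$, match the arcs labeled $\xi=0$ with those labeled $\xi=1$. A matched couple $\sigma=(e^0_\sigma,e^1_\sigma)$ is a *switch* of $\xi$. There are $N_1\le6FpR$ switches. For each switch $\sigma$, proceed as follows.

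1. Subdivide each $e_\sigma^\varepsilon$ into three arcs, and call the middle one its *gate*. Add an arc from the head of each gate to $d_1$.
2. Add a node $v_\sigma$ and an arc from $s_1$ to $v_\sigma$.
3. For $\varepsilon=0,1$, add a path with $2\Delta$ new inner nodes from $v_\sigma$ to the tail of the gate of $e_\sigma^{1-\varepsilon}$. This is the *rail* $(\sigma,\varepsilon)$. Its $\Delta$ even-numbered arcs are its *test arcs*.

Place an expander on the switches of each variable. For each expander edge and each of the two orders $(\sigma,\sigma')$ of its ends, create a *test node* with one incoming arc from $s_2$. Reserve for it one test arc on the rail $(\sigma,0)$ and one on the rail $(\sigma',1)$. Add arcs from the test node to the tails of these two arcs, and from their heads to $d_2$. The degree bound ensures that no test arc needs to be reserved twice. Let $N_2\le\Delta N_1$ be the number of test nodes.

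The resulting graph $G_0$ is acyclic, has $O(FpR)$ arcs, and has paths of length $O(R)$. Its sources have no incoming arcs, and its destinations have no outgoing arcs.

An assignment $\theta$ defines a *canonical routing*:

- The data paths use the enabled arcs, with $F$ paths for each connected pair.
- Each switch $\sigma$ of a variable $\xi$ carries an $s_1$–$d_1$ path through the rail $(\sigma,\theta(\xi))$ and the gate of its disabled arc.
- Each test node carries an $s_2$–$d_2$ path through whichever of its two test arcs lies on an unused rail.

These paths are arc-disjoint. Let $a^\theta$ be their configuration.

**Lemma 2** *Let $a$ be a configuration of $G_0$. Put $\delta_1=N_1-a_{s_1d_1}$ and $\delta_2=N_2-a_{s_2d_2}$. Then $\delta_1,\delta_2\ge0$, and some assignment $\theta$ satisfies*

$$\|(a-a^\theta)_+\|\le(\Delta+1)(\delta_1+\delta_2).$$

**Proof.** The out-degrees of $s_1$ and $s_2$ are $N_1$ and $N_2$, so $\delta_1,\delta_2\ge0$. Fix paths that realize $a$.

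An $s_1$–$d_1$ path goes to some $v_\sigma$ and enters a rail $(\sigma,\varepsilon)$. It follows this rail to its end, since the other exits lead to $d_2$. It then uses the gate of $e_\sigma^{1-\varepsilon}$. We say that $\sigma$ is *set to* $\varepsilon$. Distinct paths set distinct switches, so exactly $\delta_1$ switches are unset.

A path through a test node must use one of its two test arcs. If $\sigma$ is set to 0 and $\sigma'$ to 1, both test arcs of a test node for $(\sigma,\sigma')$ are occupied, and that node is unused. Hence at most $\delta_2$ expander edges join switches set to different values.

Let $\theta(\xi)$ be a majority value among the set switches of $\xi$, and let $X_\xi$ consist of those set to the other value. An expander edge leaving $X_\xi$ ends at an unset switch or at a switch set to $\theta(\xi)$. By expansion,

$$\sum_\xi|X_\xi|\le\Delta\delta_1+\delta_2 .$$

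A data path cannot enter a rail or pass through $d_1$, so it follows subdivided arcs of $H$. If it uses the disabled arc of a switch of $\xi$, that switch is unset or belongs to $X_\xi$, since otherwise the gate is occupied. Thus at most $(\Delta+1)\delta_1+\delta_2$ data paths use a disabled arc. For each data pair, at most $a^\theta_{sd}$ paths use enabled arcs only. □

### 5.3 Saturation of the arcs

The last step lets us add opposite arcs without losing control of the paths. It uses the Eulerian completion of Vygen [13].

Each source $v$ sends the same number $\mu(v)$ of paths in every canonical routing. Move the source to a new node, joined to $v$ by $\mu(v)$ parallel arcs. Do the same for the destinations. Then add a pair $(s_3,d_3)$. At each node of $G_0$, make the in-degree and the out-degree equal by adding either arcs from $s_3$ or arcs to $d_3$.

Call the result $G$, and let $G^{\leftrightarrow}$ be $G$ with the opposite of every arc added. We use $G$ in model (D), and $G^{\leftrightarrow}$ in models (B) and (S). Both have at most $c_1FpR$ arcs, for an absolute constant $c_1$. The graph $G$ is acyclic, and its longest path has length $\eta=O(R)$.

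Remove a canonical routing from $G$. What remains is acyclic, and is balanced at every node except $s_3$ and $d_3$. It therefore splits into $s_3$–$d_3$ paths, which we add to the routing. From now on, $a^\theta$ includes these paths and is called a *canonical configuration*.

A canonical configuration is feasible in all three models. It depends only on the triple $(i,j,\ell)$, and $\|a^\theta\|=M$, where $M$ is the total out-degree of the sources in $G$.

**Lemma 3** *Every configuration $a$ satisfies $\|a\|\le M$, and there is a canonical configuration $a^\theta$ such that*

$$\|a-a^\theta\|\le\kappa\,(M-\|a\|).$$

*Here $\kappa=2\Delta+3$ in model (D), and $\kappa=(2\Delta+4)(\eta+1)=O(R)$ in models (B) and (S).*

**Proof.** Put $\delta=M-\|a\|$. In model (D), $\delta$ counts the unused arcs leaving the sources, so $\delta\ge\delta_1+\delta_2\ge0$. The paths of pairs other than $(s_3,d_3)$ are paths of $G_0$ extended by one arc at each end. Moreover, $a_{s_3d_3}\le a^\theta_{s_3d_3}$ for every $\theta$. Lemma 2 therefore gives a $\theta$ with

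$$\|a-a^\theta\|=2\|(a-a^\theta)_+\|+\delta\le(2\Delta+3)\delta .$$

Consider model (B). Give level $\eta$ to the destinations. Give every other node a level equal to the length of a longest path of $G$ ending at it. Levels increase strictly along the arcs of $G$.

For $0\le i<\eta$, let $V_i$ be the set of nodes of level at most $i$. It contains all sources and no destination, and no arc of $G$ enters it. By balance, exactly $M$ arcs of $G$ leave it, and these are the only arcs of $G^{\leftrightarrow}$ that do so.

Each path of a routing of $a$ leaves $V_i$ once more than it enters it. Hence $\delta\ge0$, and the paths enter $V_i$ at most $\delta$ times in total. Every added opposite arc enters some $V_i$, so at most $\eta\delta$ paths use such an arc. Deleting these paths leaves a configuration $a'$ of $G$ with

$$\|a-a'\|\le\eta\delta,\qquad M-\|a'\|\le(\eta+1)\delta .$$

The result for model (D), applied to $a'$, gives the claim. Finally, every configuration in model (S) is also one in model (B). □

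## 6 Quality of the LP bound

### 6.1 The instances

Let $W\ge2R^2tp$. Give the canonical configuration $C=(i,j,\ell)$ the weight $w^*_C=w_\ell$ of Lemma 1. The total weight is an integer at most $W$. Add a nonnegative integer to one weight to make the total equal to $W$, and define

$$T=\sum_C w^*_C\,a^C .$$

This vector is integral. Indeed, the data entries of each $a^C$ are 0 or $F$, and its three other entries do not depend on $C$. All entries of $T$ are positive. The number of pairs is $R^2p^2+2Rp+3\le2R^2p^2$.

**Proposition 2** *Assume (4) and $W\ge2R^2tp$. In each model, the instance above satisfies $z^{\rm LP}_{\rm MAX\_IRC}=\|T\|$ and*

$$z^{\rm LP}_{\rm MAX\_IRC}-z^*\ge\frac{FR^2p^2\sqrt t}{288\,(1+\kappa)} .$$

**Proof.** All weights are at least 1, so each canonical configuration satisfies $a^C\le T$. It is maximal because no configuration has norm greater than $M$. Hence $(w^*,T)$ is feasible for the LP, whose value is $\|T\|=WM$.

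Let $a^1,\dots,a^W$ form an optimal solution, with sum at most $T$. The gap is

$$\gamma=\Big\|T-\sum_{\lambda=1}^W a^\lambda\Big\|=\sum_{\lambda=1}^W\big(M-\|a^\lambda\|\big).$$

Replace each $a^\lambda$ by the canonical configuration given by Lemma 3, and call the new sum $S$. Then $\|T-S\|\le(1+\kappa)\gamma$.

On each of the $R^2$ blocks of main pairs, $S/F$ belongs to $\Lambda$, while $T/F$ is congruent modulo $\Lambda$ to the vector of Lemma 1. Therefore $\|T-S\|\ge FR^2p^2\sqrt t/288$. □

### 6.2 Summary of the bounds

**Proposition 3** *There are constants $c_0,c>0$ with the following property. Let $k,W\ge c_0$ and $m\ge c_0\sqrt k$ be integers, and let $\omega=\min\{k,W\}$. Let $\Gamma$ be the supremum of $z^{\rm LP}_{\rm MAX\_IRC}-z^*$ over the instances of a given model with at most $m$ arcs, at most $k$ pairs and $W$ wavelengths. In model (D),*

$$c\,m\,\Phi\Big(k,\frac{\omega}{\log\omega}\Big)\le\Gamma\le m\,\Phi(k,\omega).$$

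*In models (B) and (S), the same holds with the lower bound divided by $\log\omega$.*

**Proof.** The upper bound follows from Proposition 1, since it is nondecreasing in $m$ and $k$. For the lower bound, choose the parameters as follows:

- $R$ is the smallest power of two with $R\ge\log\omega$;
- $p$ is a prime in $[P/2,P]$, where $P=\min\{\sqrt k/(2R),\ W/(2R^2)\}$;
- $t$ is the largest power of two with $t\le\min\{p-1,\ W/(2R^2p)\}$;
- $F=\lfloor m/(c_1pR)\rfloor$.

For $c_0$ large we have $P\ge576$, so $p$ exists by Bertrand's postulate and $p\ge288$. We also have $p\le\omega$, $W/(2R^2p)\ge1$ and $pR\le\sqrt k/2$. Thus (4) holds when $c_0$ is large, and $W\ge2R^2tp$. The instance has at most $m$ arcs and at most $k$ pairs. By Proposition 2, its gap is $\Omega(mRp\sqrt t/\kappa)$.

If $P=W/(2R^2)$, then $Rp\sqrt t\ge Rp\ge\omega/(4R)$. Otherwise $p\ge\sqrt k/(4R)$, and

$$R^2p^2t\ge\frac14\min\{R^2p^3,\ pW\}\ge\frac{\omega\sqrt k}{256R}.$$

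In both cases, $Rp\sqrt t\ge\Phi(k,\omega/R)/16$. The result follows from $R<2\log\omega$ and the values of $\kappa$ in Lemma 3. □

For $W\ge k$, the lower bound is $\Omega(mk^{3/4}/\sqrt{\log k})$ in model (D), and $\Omega(mk^{3/4}/\log^{3/2}k)$ in models (B) and (S).

At most $m^2$ pairs can be joined by a path, and the other pairs can be deleted. Taking $W=k=\lfloor(m/c_0)^2\rfloor$, we conclude that the worst gap on networks with at most $m$ arcs lies between $\Omega(m^{5/2}/\sqrt{\log m})$ and $m^{5/2}$.

## 7 Two strengthenings of the MAX_IRC formulation

### 7.1 Columns with several wavelengths

It is shown in [3] that the cardinality constraints $a\le T$ can improve the LP bound. This idea can be taken further. For a divisor $\nu$ of $W$, take as columns all vectors $a\le T$ that are sums of $\nu$ configurations, and replace $W$ by $W/\nu$ in (1). The LP value is $z^{\rm LP}_{\rm MAX\_IRC}$ for $\nu=1$, and $z^*$ for $\nu=W$.

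**Proposition 4** *For the instances of Section 6.1, the LP value is $\|T\|$ for every divisor $\nu<W$ of $W$.*

**Proof.** The vector $(\nu/W)w^*$ has integer sum $\nu$. It is therefore a convex combination of integer vectors $u$ with sum $\nu$, obtained by rounding each coordinate up or down. Since $\nu\le W/2$ and $w^*_C\ge1$, we have $u_C\le\lceil w^*_C/2\rceil\le w^*_C$. Hence $\sum_Cu_Ca^C\le T$, and this sum is a column. Multiplying the coefficients of the convex combination by $W/\nu$ gives a feasible solution with $y=T$. □

### 7.2 Cuts from subsets of the demand constraints

For $Q\subseteq\mathcal{SD}$, let $P_Q$ be the convex hull of the integer vectors $(w,y)$, in the variables of MAX_IRC, that satisfy (1), (3) and the constraints (2) of the pairs in $Q$. For $r\ge1$, let $z^{(r)}$ be the maximum of $\sum y_{sd}$ over the intersection of all $P_Q$ with $|Q|\le r$.

This is the bound obtained by adding, all at once, every cut that follows from integrality, (1), (3) and some $r$ demand constraints. For $r\ge|\mathcal{SD}|$ it equals $z^*$.

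We need a rounding lemma. It is an application of the sub-isotropic rounding of Bansal and Garg [14] and Bansal [15], and we include a direct proof.

**Lemma 4** *Let $x\in[0,1]^J$ have an integer sum. Let $J_1,\dots,J_r\subseteq J$, with $r\ge1$, be sets of which any two share at most one element. There is a random vector $X\in\{0,1\}^J$ with mean $x$, always with the same sum as $x$, such that*

$$\mathbb E\Big(\sum_{i\in J_j}(X_i-x_i)\Big)^2\le6\sqrt r\qquad j=1,\dots,r.$$

**Proof.** Put $h=\lceil\sqrt r\,\rceil+1\le3\sqrt r$. On the polytope $K=\{z\in[0,1]^J:\sum z_i=\sum x_i\}$, define

$$f_j(z)=\sum_{i\in J_j}z_i(1-z_i),\qquad \Psi_j(z)=\Big(\sum_{i\in J_j}(z_i-x_i)\Big)^2+2\min\{h,f_j(z)\}.$$

Consider the finitely supported distributions on $K$ with mean $x$ and $\mathbb E\Psi_j\le2h$ for all $j$. The point mass at $x$ is one of them. Choose one that maximizes $\mathbb E\sum z_i^2$. The maximum exists because the vectors $(z,\Psi_1(z),\dots,\Psi_r(z),\sum z_i^2)$, $z\in K$, have a compact convex hull. It suffices to show that this distribution is supported on integer points.

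Suppose that a support point $z$ has a nonempty set $J'$ of fractional coordinates. Then $|J'|\ge2$. Call $j$ active if $f_j(z)\ge h$, and let $s$ be the number of active indices. Each active set has at least $4h$ elements in $J'$. Any $s'=\min\{s,4h\}$ of them therefore cover at least

$$4hs'-\binom{s'}2\ge2hs'=\min\{2hs,8h^2\}\ge4s$$

elements of $J'$. Thus $|J'|\ge2s+2$. Let $U\subseteq\mathbb R^{J'}$ consist of the vectors with zero sum on $J'$ and on each active set. Its dimension is at least $|J'|-s-1\ge|J'|/2$.

We claim that there is a finitely supported random vector $g\in U$ of Euclidean length 1 for which

$$\mathbb E\big[\,2\operatorname{diag}(g_i^2)-gg^{\top}\big]\quad\text{is positive semidefinite.} \tag{5}$$

Otherwise, the compact convex set of these expectations can be strictly separated from the positive semidefinite cone. This gives a positive semidefinite matrix $Z$ with $g^\top Zg>2\sum_iZ_{ii}g_i^2$ for all unit vectors $g\in U$. After adding a small multiple of the identity, we may assume that all $Z_{ii}>0$. The positive semidefinite matrix $(Z_{ii'}/\sqrt{Z_{ii}Z_{i'i'}})$ then has at least $\dim U\ge|J'|/2$ eigenvalues greater than 2. This is impossible, since its trace is $|J'|$.

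Replace $z$ by $z\pm\epsilon g$, with an independent fair sign and with $\epsilon>0$ small enough to stay in $K$. The mean is preserved and $\mathbb E\sum z_i^2$ increases. No $\mathbb E\Psi_j$ increases:

- If $j$ is active, the first term of $\Psi_j$ is unchanged and the second is concave.
- If $j$ is not active, the mean of the first term grows by at most $2\epsilon^2\sum_{i\in J_j\cap J'}\mathbb Eg_i^2$, by (5). The mean of the second term falls by at least this amount.

This contradicts the choice of the distribution. □

**Proposition 5** *There is a constant $c'>0$ such that the instances constructed in Proposition 3 with $W\ge k$ satisfy*

$$z^{(r)}-z^*\ge\tfrac12\big(z^{\rm LP}_{\rm MAX\_IRC}-z^*\big)$$

*for $1\le r\le c'k/\log^2k$ in model (D), and for $1\le r\le c'k/\log^6k$ in models (B) and (S).*

**Proof.** Put $\bar y_{sd}=T_{sd}-2Fr^{1/4}$ for the main pairs, and $\bar y_{sd}=T_{sd}$ for the others. We show that $(w^*,\bar y)\in P_Q$ whenever $|Q|\le r$.

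In each block $(i,j)$, the weights $w^*_{(i,j,\ell)}$ have an integer sum. Apply Lemma 4 to their fractional parts. For each main pair of $Q$ in the block, use the set of lines through the corresponding point, and pad the list with empty sets. Two points lie on at most one common line, as the lemma requires.

We obtain a random integer vector $w\ge0$ with mean $w^*$, whose sum in each block equals that of $w^*$. Put $y_{sd}=\min\{T_{sd},\sum_Ca^C_{sd}w_C\}$ on $Q$, and $y_{sd}=T_{sd}$ elsewhere. Then $(w,y)\in P_Q$.

If a pair is not a main pair, its coefficient $a^{(i,j,\ell)}_{sd}$ does not depend on $\ell$, so $y_{sd}=T_{sd}$. For a main pair in $Q$, Lemma 4 gives

$$T_{sd}-\mathbb Ey_{sd}=\tfrac12\,\mathbb E\Big|\sum_Ca^C_{sd}(w_C-w^*_C)\Big|\le\tfrac12F\sqrt6\,r^{1/4}\le2Fr^{1/4}.$$

Thus $\bar y\le\mathbb Ey$. The set $P_Q$ is convex and closed under decreasing $y$, so it contains $(w^*,\bar y)$. It follows that

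$$z^{(r)}\ge\|T\|-2FR^2p^2r^{1/4}.$$

By Proposition 2, the subtracted term is at most half of the gap when $r\le t^2/(1152(1+\kappa))^4$. For $W\ge k$, the parameters of Proposition 3 satisfy $t\ge p/4=\Omega(\sqrt k/\log k)$. The values of $\kappa$ give the two ranges for $r$. □

## 8 Conclusions

We have determined, up to logarithmic factors, the worst absolute gap of the routing configuration formulations when $k$, $W$ and $m/\sqrt k$ exceed a constant. It grows linearly in $W$ up to $\sqrt k$, then as $\sqrt W$ up to $k$, and stays of order $mk^{3/4}$ afterwards. In the last range, cuts of MAX_IRC can remove most of the worst-case gap only if some of them are derived from more than $k/\mathrm{polylog}(k)$ demand constraints.

The exact logarithmic factors remain open. Our networks are built for the purpose, their traffic is obtained by a probabilistic argument, and the constants are large. The results therefore do not conflict with the exact bounds observed in [3] on the NSF and EON networks. Finding the order of the gap on planar networks would be a natural next step.
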